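# Multimorphisms and the Expressive Power of Conservative Finite-Valued Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Cooper, Jeavons and Krokhin proved that the multimorphisms of a valued constraint language are inherited by every cost function it expresses. They conjectured that multimorphisms determine expressive power. The algebraic theory was later developed using the more general fractional polymorphisms instead.

We prove the conjecture for finite languages with finite rational costs, over any finite domain, which contain the unary indicator functions. Expressibility is taken up to scaling and an additive constant. In particular, multimorphisms characterise the rational-valued functions of every arity that can be represented by graph cuts; this was known up to arity four. We also establish limits to this result. The arity of a separating multimorphism may have to grow linearly with the costs, even for Boolean functions of four variables. The characterisation fails for infinite languages, and it can fail when one unary function is missing.

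**Keywords:** valued constraint satisfaction, expressibility, multimorphism, submodular functions, graph cuts.

## 1 Introduction

A valued constraint language is a stock of cost functions from which optimisation problems are assembled. Further functions can be *expressed* by adding members of the language and minimising over auxiliary variables. To show that a function is expressible, one exhibits a gadget. To show that it is not, one needs an invariant shared by all gadgets.

**Example 1.1** Over $\{0,1\}$, sums of the functions $x$, $1-x$ and $x(1-y)$ can be minimised by finding a minimum cut. These functions express every negative monomial, because
$$-x_1\cdots x_r=\min_{y}\Big(-y+\sum_i y(1-x_i)\Big).$$
They do not express $x_1x_2$. Replacing two assignments by their pointwise minimum and maximum never increases the total cost in a cut problem, but it can do so for $x_1x_2$. □

A rule of this kind, which replaces $k$ assignments by $k$ others without increasing their total cost, is a *multimorphism*. Cohen, Cooper, Jeavons and Krokhin [3] introduced multimorphisms and used them to classify the complexity of Boolean languages. They proved that multimorphisms pass to all expressible functions [3, Theorem 4.5], and concluded with the conjecture that multimorphisms determine expressive power.

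Subsequent work characterised expressive power by fractional and weighted polymorphisms [1, 2], in which the outputs carry weights and may outnumber the inputs. Unequal weights already appear in the classification of tractable languages on three values [6]. Two positive results about multimorphisms are closest to ours. Kolmogorov and Živný [7] showed that they determine the *complexity* of conservative languages, that is, languages in which all unary costs are available. Živný, Cohen and Jeavons [9] showed that they determine which functions *of arity four* are expressible in Example 1.1.

In this paper we prove the converse of [3, Theorem 4.5] for all finite conservative languages with finite rational costs (Theorem 6.1). There is no restriction on the arities or on the size of the finite domain.

The difficulty is one of integrality. After clearing denominators, a fractional polymorphism uses each input $d$ times, whereas a multimorphism uses it once. It is not enough to supply $d$ copies of each input, since the multimorphism must also work when the supposed copies differ. We construct a map on a large grid which approximates the fractional polymorphism at long range and is exactly a network of comparators at short range. The use of fine structure to imitate an average is reminiscent of convex integration [5], although our argument is finite and combinatorial.

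Finally, we show that the multimorphisms cannot have bounded arity (Theorem 7.1), and that neither finiteness of the language nor conservativity can be omitted (Corollary 7.2 and Proposition 7.3).

## 2 Definitions

We write $[n]=\{1,\dots,n\}$, and $[\![P]\!]$ for the truth value of a statement $P$. The sum of the entries of a vector $x$ is $|x|$, and $e_i$ is a unit vector. Boolean tuples are identified with sets when convenient.

**Definition 2.1** A **cost function** over a finite set $D$ is a function $\psi:D^r\to\mathbb Q$. A **language** is a set of cost functions. It is **conservative** if it contains the unary function $[\![x=a]\!]$ for every $a\in D$.

Thus all costs in this paper are finite and rational. Negative costs are harmless, since they can be removed by adding a constant.

**Definition 2.2** A cost function $\phi$ is **expressible** over $\Gamma$ if
$$\phi(x)=\kappa+\min_y\sum_e w_e\,\psi_e(\sigma_e).$$
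Here the sum is finite, $\kappa\in\mathbb Q$, $w_e\in\mathbb Q_{\ge0}$, $\psi_e\in\Gamma$, and each $\sigma_e$ is a tuple of variables from $x$ and $y$. The set of expressible functions is denoted $\langle\Gamma\rangle$.

This is the notion of [3] up to scaling and translation, which multimorphisms cannot detect. Substituting gadgets into gadgets shows that $\langle\langle\Gamma\rangle\rangle=\langle\Gamma\rangle$.

**Definition 2.3** A map $F=\langle F_1,\dots,F_k\rangle:D^k\to D^k$ is a **multimorphism** of $\psi:D^r\to\mathbb Q$ if
$$\sum_{j=1}^k\psi\big(F_j(a_1,\dots,a_k)\big)\le\sum_{j=1}^k\psi(a_j)\qquad\text{for all }a_1,\dots,a_k\in D^r,$$
where each $F_j$ acts coordinatewise. The set of common multimorphisms of the members of $\Gamma$ is denoted $\mathrm{Mul}(\Gamma)$.

If $\phi\in\langle\Gamma\rangle$, then $\mathrm{Mul}(\Gamma)\subseteq\mathrm{Mul}(\phi)$ [3, Theorem 4.5]. A multimorphism of a conservative language cannot increase the number of occurrences of any value, so $F(x)$ is always a rearrangement of $x$.

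**Example 2.4** Let $\Gamma_{\rm cut}=\{x,\ 1-x,\ x(1-y)\}$ over $\{0,1\}$. The third function vanishes exactly when $x\le y$, so every multimorphism of $\Gamma_{\rm cut}$ is monotone. □

A Boolean cost function is **submodular** if it has the multimorphism $\langle\wedge,\vee\rangle$. A **comparator** replaces two members $a,a'$ of a list by $a\wedge a'$ and $a\vee a'$. It preserves the sum of the list and does not increase any submodular total cost. Comparators can **sort** a list of tuples in every coordinate, which turns it into a chain.

**Definition 2.5** Let $\psi:\{0,1\}^r\to\mathbb Q$ be submodular, with $\psi(\mathbf 0)=0$. A **base** of $\psi$ is a vector $b$ such that $b\cdot a\le\psi(a)$ for all $a$, with equality for $a=\mathbf 1$. A tuple for which equality holds is **tight** for $b$.

**Lemma 2.6 (Edmonds [4])** *For every chain of tuples there is a base for which they are all tight. It can be chosen integral if $\psi$ is integer-valued. The tight tuples of any base are closed under $\wedge$ and $\vee$.*

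The entries of a base satisfy $\psi(\mathbf 1)-\psi(\mathbf 1-e_h)\le b_h\le\psi(e_h)$, so they are bounded by $2\max|\psi|$ in absolute value.

## 3 Fractional Certificates

Our starting point is a special case of the theorem of Cohen, Cooper and Jeavons [2]. We include its proof in the form that we need.

**Lemma 3.1** *Let $\Gamma\supseteq\Gamma_{\rm cut}$ be a finite Boolean language, and let $\phi\notin\langle\Gamma\rangle$ have arity $m$. List $\{0,1\}^m$ as $t_1,\dots,t_p$, where $p=2^m$. There are an integer $d\ge1$ and $q=dp$ monotone functions $f_1,\dots,f_q:\{0,1\}^p\to\{0,1\}$ such that*
$$\sum_j f_j(z)=d\,|z|\qquad\text{for all }z\in\{0,1\}^p,\tag{1}$$
$$\sum_j\psi\big(f_j(a_1,\dots,a_p)\big)\le d\sum_i\psi(a_i)\qquad\text{for all }\psi\in\Gamma\text{ and all }a_1,\dots,a_p,\tag{2}$$
$$\sum_j\phi\big(f_j(t_1,\dots,t_p)\big)>d\sum_i\phi(t_i).\tag{3}$$
*If all costs are integers of absolute value at most $n$, where $n\ge2$, then we may take $d\le n^{O(1)}$, with exponent depending only on $m$.*

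**Proof:** Take a variable for each element of $\{0,1\}^p$, so that assignments are operations $f:\{0,1\}^p\to\{0,1\}$. With unknowns $\kappa$ and $w\ge0$, put
$$\mathrm{Cost}(f)=\kappa+\sum_{\psi,a_1,\dots,a_p}w(\psi,a_1,\dots,a_p)\,\psi\big(f(a_1,\dots,a_p)\big).$$
Require that $\mathrm{Cost}(f)\ge\phi(f(t_1,\dots,t_p))$ for every $f$, and that $\mathrm{Cost}(\pi_i)\le\phi(t_i)$ for each projection $\pi_i$. A solution would express $\phi$ on the variables $(t_1[h],\dots,t_p[h])$, $h\in[m]$, so there is none.

By Farkas' lemma there are non-negative integers $\mu_f,\lambda_i$ with $\sum\mu_f=\sum\lambda_i$ such that
$$\sum_f\mu_f\,\psi(f(a_1,\dots,a_p))\le\sum_i\lambda_i\,\psi(a_i)$$
always holds for $\psi\in\Gamma$, but fails for $\phi$ at $t_1,\dots,t_p$. The number of multipliers depends only on $m$. Choosing a basic solution and applying Cramer's rule therefore gives the size bound.

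Let $d=\max\lambda_i$. List each $f$ exactly $\mu_f$ times, and add $d-\lambda_i$ copies of each $\pi_i$. This gives (2) and (3). Applying (2) to $x$ and $1-x$ gives (1), and applying it to $x(1-y)$ gives monotonicity. □

Equation (1) implies that $f_j(\mathbf 0)=0$ and $f_j(\mathbf 1)=1$. Hence (2) remains true after fixing arguments of $\psi$ to constants. By (1), it also remains true after adding an affine function to $\psi$.

## 4 The Construction

Fix $p\ge2$, $d$, and monotone functions $f_1,\dots,f_q$ satisfying (1), with $q=dp$. Let $K\ge2$ be an integer, and put
$$\Delta=K^2,\qquad M=K^4,\qquad E=\Delta M^{p-2},\qquad R=KE.$$
Thus $M^{p-1}=K^2E$. The quantity $E$ will measure errors, and $R$ will provide the slack to absorb them. Implied constants never depend on $K$.

### 4.1 Wires and walls

We work on the grid $\{0,\dots,N\}^p$, where $N=MB$ and $B$ is specified below. A **wire** of direction $i$ is a function $[\![x_i\ge u]\!]$ with $u\in[N]$. There are $pN$ wires, and their sum is $|x|$.

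Divide the wires of each direction into $M$ consecutive **blocks** of size $B$. A wire $X$ of direction $i$ in block $\beta$ satisfies
$$X(x)=1\ \text{ if }x_i\ge\beta B,\qquad X(x)=0\ \text{ if }x_i\le(\beta-1)B.\tag{4}$$
A reference to a wire in a block $\beta\le0$ will mean the constant 1, and in a block $\beta>M$ the constant 0. These conventions respect (4).

Let $C=\{1-\Delta p,\dots,M+\Delta p\}^p$. Write $[c]_i$ for the class of $c\in C$ modulo integer multiples of $2\Delta(\mathbf 1-e_i)$. Block $\beta$ of direction $i$ consists of the following wires, in any order:

- a **main** wire $(i,c,\nu)$ for each $c\in C$ with $c_i=\beta$ and each $\nu\in[d]$;
- a **spare** wire $(i,j,T,[c]_i)$ for each $j\in[q]$, each $T\subseteq[p]$, and each class with $c_i=\beta$;
- $R$ **reserve** wires belonging to $j$, for each $j\in\{0,\dots,q\}$.

The least member of a class has some coordinate other than the $i$th among the lowest $2\Delta$ values. Hence a block has $O(E)$ spare wires. All blocks have the same size $B$, and
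$$0\le B-dM^{p-1}-(q+1)R=O(E).\tag{5}$$

**Construction 4.1** An **occurrence** is a quadruple $(j,s,T,i)$ with $j\in[q]$, $s\in[M+\Delta p]^p$, $f_j(T)=1$ and $i\in T$. Its **apex** is $c=s-\Delta|T|\mathbf 1\in C$. We assign to it a wire $X(j,s,T,i)$ of direction $i$ in block $c_i$, as follows.

- Suppose that $f_j(T\setminus\{i\})=0$. By (1) and monotonicity, exactly $d$ of the functions change value between $T\setminus\{i\}$ and $T$. If $f_j$ is the $\nu$th of these, use the main wire $(i,c,\nu)$.
- Otherwise, use the spare wire $(i,j,T,[c]_i)$.

The **wall** $W_{j,s}$ is the Boolean function
$$W_{j,s}=\bigvee_{T:\,f_j(T)=1}\ \bigwedge_{i\in T}X(j,s,T,i).$$
We call the conjunction indexed by $T$ its **term** $T$. For $j\in[q]$, let $H_j$ be the sum of all the walls $W_{j,s}$ and all the reserve wires belonging to $j$. Finally, put $H_0(x)=|x|-\sum_{j\ge1}H_j(x)$.

### 4.2 Behaviour at short range

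A wire may occur in many walls. We show that its different occurrences matter only in widely separated places.

Call $(j,s,T,i)$ **active** at a grid point $x$ if $x_i\ge1$, term $T$ of $W_{j,s}$ is true at $x$, and $W_{j,s}(x-e_i)=0$. Its wire must then be the one which changes between $x-e_i$ and $x$.

**Lemma 4.2** *If two distinct occurrences with the same wire are active at $x$ and $x'$ respectively, then $\|x-x'\|_\infty>(\Delta-1)B$.*

**Proof:** Let $(j,s,T,i)$ have apex $c$ and be active at $x$. We claim that:

1. $x_l/B>c_l-1$ for every $l\in T$;
2. $x_l/B<c_l-\Delta$ for every $l\notin T$;
3. if $f_j(T\setminus\{i\})=1$, then $x_l/B<c_l+\Delta$ for some $l\in T\setminus\{i\}$.

The first assertion follows from (4), since term $T$ is true. In particular, $x_i-1\ge(c_i-1)B$. If the second failed for $l$, then term $T\cup\{l\}$, which uses the blocks $c-\Delta\mathbf 1$, would be true at $x-e_i$. If the third failed, then term $T\setminus\{i\}$, which uses the blocks $c+\Delta\mathbf 1$, would be true there. Both conclusions contradict $W_{j,s}(x-e_i)=0$.

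Suppose that the common wire is a main wire $(i,c,\nu)$. This label and the set $T$ determine $j$ and $s$, so the two occurrences have different sets $T,T'$. Assertions 1 and 2, applied to a coordinate in their symmetric difference, give the result.

Suppose instead that the wire is spare. The occurrences then have the same $i,j,T$, and their apexes satisfy $c'=c+2\Delta u(\mathbf 1-e_i)$ for an integer $u\ne0$. The set $T\setminus\{i\}$ is non-empty because $f_j(\emptyset)=0$. Put
$$\ell(y)=\min_{l\in T\setminus\{i\}}(y_l/B-c_l).$$
By assertions 1 and 3, both $\ell(x)$ and $\ell(x')-2\Delta u$ lie in the open interval $(-1,\Delta)$. Hence $\|x-x'\|_\infty/B\ge|\ell(x)-\ell(x')|>\Delta-1$. □

**Lemma 4.3** *Let $Q$ be a box in the grid with sides of length at most $(\Delta-1)B$. Comparators can transform the list of all wires into a list of monotone Boolean functions, divided into groups $\mathcal Y_0,\dots,\mathcal Y_q$, such that on $Q$*
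$$H_j=\kappa_j+\sum_{Y\in\mathcal Y_j}Y\qquad(0\le j\le q),$$
*where the $\kappa_j$ are constants with sum zero.*

**Proof:** Let $o$ be the least point of $Q$, and let $W$ be a wall which is not constant on $Q$. For $y\in Q$ we have
$$W(y)=\bigvee_x\ \bigwedge_{i:\,x_i>o_i}[\![y_i\ge x_i]\!],\tag{6}$$
where $x$ ranges over the minimal points of $Q$ at which $W$ is true.

For each such $x$, choose a term $T$ of $W$ which is true at $x$. By minimality, $x$ is the least point of $Q$ satisfying this term. Hence different points choose different terms. If $x_i>o_i$, then $W(x-e_i)=0$. So $i\in T$, the corresponding occurrence is active at $x$, and its wire is $[\![y_i\ge x_i]\!]$.

Thus the literals in the formulas (6), taken over all walls which are not constant on $Q$, come from distinct occurrences active in $Q$. By Lemma 4.2, no wire appears twice among them. None is a reserve wire.

We can therefore evaluate all these formulas by comparators, setting aside the unused output at each step. For $j\ge1$, put into $\mathcal Y_j$ the results for the walls $W_{j,s}$ and the reserve wires belonging to $j$. Put everything else into $\mathcal Y_0$. The constant walls account for $\kappa_1,\dots,\kappa_q$. Comparators preserve sums, which gives the formula for $H_0$. □

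Applying the lemma to a single edge of the grid shows that every $H_j$, including $H_0$, is monotone. Since the $H_j$ sum to $|x|$, each changes by at most 1 along an edge.

### 4.3 Behaviour at long range

Put $f_0=0$. For $0\le j\le q$ and $z\in\{0,\dots,M\}^p$, define
$$G_j(z)=R\,|z|+\sum_{s\in[M]^p}f_j\big([\![z_1\ge s_1]\!],\dots,[\![z_p\ge s_p]\!]\big).$$

**Lemma 4.4** *For all $j$ and all $z,z'\in\{0,\dots,M\}^p$,*
$$H_j(Bz')-H_j(Bz)=G_j(z')-G_j(z)+O\big(E\,\|z'-z\|_1\big).$$

**Proof:** It is enough to treat $z'=z+e_i$. First let $j\ge1$. The reserve wires contribute exactly $R$.

By (4), $W_{j,s}(Bz)=w(s-z)$, where $w(u)=1$ exactly when some $T$ with $f_j(T)=1$ satisfies $u_l\le\Delta|T|$ for all $l\in T$. If no coordinate of $u$ lies in $[\Delta p]$, then $w(u)=f_j(\{l:u_l\le0\})$.

Fix $u_l=s_l-z_l$ for all $l\ne i$, and sum $w(s-z-e_i)-w(s-z)$ over $s_i$. The sum telescopes to the value of $w$ at $u_i=-z_i\le0$, minus its value at $u_i=M+\Delta p-z_i>\Delta p$. If none of the fixed coordinates lies in $[\Delta p]$, this equals
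$$f_j(U\cup\{i\})-f_j(U),\qquad U=\{l\ne i:u_l\le0\}.$$

Each $u_l$ takes $z_l$ non-positive values and $M-z_l$ values above $\Delta p$. So these choices contribute exactly $G_j(z+e_i)-G_j(z)-R$. There are $(M+\Delta p)^{p-1}-M^{p-1}=O(E)$ other choices, and each contributes 0 or 1.

For $j=0$, note that $\sum_jH_j$ increases by $B$. By (1), $\sum_jG_j$ increases by $(q+1)R+dM^{p-1}$. The result follows from (5). □

## 5 The Submodular Case

**Theorem 5.1** *Let $\Gamma\supseteq\Gamma_{\rm cut}$ be a finite language of Boolean submodular functions, and let $\phi\notin\langle\Gamma\rangle$ be a Boolean cost function. Then some multimorphism of $\Gamma$ is not a multimorphism of $\phi$.*

*If the costs in $\Gamma\cup\{\phi\}$ are integers of absolute value at most $n$, where $n\ge2$, then this multimorphism can be chosen with arity $n^{O(1)}$. The exponent depends only on the largest arity in $\Gamma\cup\{\phi\}$.*

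Scale all costs to be integers, and apply Construction 4.1 to the functions given by Lemma 3.1. A **minor** will mean a function obtained from a member of $\Gamma$ by fixing some arguments (possibly none) and subtracting the resulting value at $\mathbf 0$. There are finitely many minors. They are submodular and satisfy (2).

For a list $\mathbf x=(x^1,\dots,x^r)$ of grid points and a function $H$ on the grid, write $H(\mathbf x)=(H(x^1),\dots,H(x^r))$.

**Lemma 5.2** *The following holds for all sufficiently large $K$. If $\psi$ is a minor of arity $r$, $b_0,\dots,b_q$ are integral bases of $\psi$, and $\mathbf x$ is a list of $r$ grid points, then*
$$\sum_{j=0}^q b_j\cdot H_j(\mathbf x)\le\sum_{\text{wires }X}\psi(X(\mathbf x)).\tag{7}$$

**Proof:** We use induction on $r$. Case 2 includes $r=1$.

**Case 1: some non-constant tuple $A$ is tight for every $b_j$.**

Define minors $\psi_1(U)=\psi(U)$ for $U\subseteq A$, and $\psi_2(U)=\psi(U\cup A)-\psi(A)$ for $U\subseteq[r]\setminus A$. Each $b_j$ restricts to a base of $\psi_1$ and a base of $\psi_2$. By submodularity,
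$$\psi_1(U\cap A)+\psi_2(U\setminus A)\le\psi(U).$$
Hence (7) follows by adding the inequalities for $\psi_1$ and $\psi_2$.

**Case 2: the points lie in a box with sides of length at most $(\Delta-1)B$.**

Apply Lemma 4.3. The constants $\kappa_j$ cancel, because $b_j\cdot\mathbf 1=\psi(\mathbf 1)$ for every $j$. The left side of (7) is therefore
$$\sum_j\sum_{Y\in\mathcal Y_j}b_j\cdot Y(\mathbf x)\le\sum_Y\psi(Y(\mathbf x))\le\sum_X\psi(X(\mathbf x)).$$

**Case 3: neither of the previous cases applies.**

Subtract the linear function $a\mapsto b_0\cdot a$ from $\psi$, and subtract $b_0$ from each base. Both sides of (7) change equally, since $\sum_jH_j=\sum_XX$. Tightness and (2) are unaffected. We may thus assume that
$$\psi\ge0,\qquad\psi(\mathbf 0)=\psi(\mathbf 1)=0,\qquad b_j\cdot\mathbf 1=0.$$
Since Case 1 does not apply, integrality gives
$$\sum_{j=0}^q b_j\cdot a\le(q+1)\psi(a)-1\qquad\text{for every non-constant }a.\tag{8}$$

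Replace each $x^h$ by $Bz^h$, where $z^h=\lfloor x^h/B\rfloor$. This changes each $H_j(x^h)$ by at most $pB$, and changes $X(\mathbf x)$ for at most $rpB$ wires. So each side of (7) changes by $O(B)$.

After this replacement, every wire in block $\beta$ of direction $i$ gives the tuple $Z_{i,\beta}=([\![z^h_i\ge\beta]\!])_{h\in[r]}$. Put
$$\Psi=\sum_{i,\beta}\psi(Z_{i,\beta})\ge0,\qquad \Lambda=\sum_i\Big(\max_hz_i^h-\min_hz_i^h\Big).$$
The right side of (7) has become $B\Psi$. Exactly $\Lambda$ of the tuples $Z_{i,\beta}$ are non-constant. Since Case 2 does not apply, $\Lambda\ge\Delta-1$, and so $B=O(K^2E)=O(\Lambda E)$.

We have $\|z^h-z^1\|_1\le\Lambda$ and $b_j\cdot\mathbf 1=0$. By Lemma 4.4, the left side has therefore become
$$\sum_{s\in[M]^p}\sum_{j=1}^q b_j\cdot f_j(Z_{1,s_1},\dots,Z_{p,s_p})\;+\;R\sum_{i,\beta}\sum_{j=0}^q b_j\cdot Z_{i,\beta}\;+\;O(\Lambda E).$$
By the definition of a base and (2), the first sum is at most $dM^{p-1}\Psi$. By (8), the second term is at most $R\big((q+1)\Psi-\Lambda\big)$.

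Using (5) and $\Psi\ge0$, we conclude that the original left side of (7), minus its original right side, is at most
$$-R\Lambda+O(\Lambda E)=\Lambda E\,\big(-K+O(1)\big).$$
The implied constant is uniform over the minors, their bases and the points. So this quantity is negative for large $K$. □

**Proof of Theorem 5.1:** Define a map $F$ on $pN$ bits as follows. Divide the inputs into $p$ groups of size $N$, and let $x_i$ be the number of ones in group $i$. Output the bits
$$[\![H_j(x)\ge v]\!]\qquad\text{for }0\le j\le q\text{ and integers }v\text{ with }H_j(\mathbf 0)<v\le H_j(N\mathbf 1).$$
Since $\sum_jH_j(x)=|x|$, there are exactly $pN$ outputs.

Let $\psi\in\Gamma$ have arity $r$, and subtract a constant so that $\psi(\mathbf 0)=0$. A list of $pN$ input tuples determines one grid point for each of the $r$ coordinates. Call this list of points $\mathbf x$. The tuples $X(\mathbf x)$ are obtained by sorting each input group, so the right side of (7) is at most the input cost.

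The output tuples with a given index $j$ form a chain with sum $H_j(\mathbf x)-H_j(\mathbf 0)\mathbf 1$. Choose an integral base $b_j$ which is tight on this chain. As $\sum_jH_j(\mathbf 0)=0$, the output cost is exactly the left side of (7). Hence $F\in\mathrm{Mul}(\Gamma)$ for large $K$.

To test $\phi$, fill group $i$ with $N$ copies of $t_i$. Every resulting grid point is a corner $N\tau$, where $\tau\in\{0,1\}^p$. By Lemma 4.4, for every corner,
$$H_j(N\tau)-H_j(\mathbf 0)=M^pf_j(\tau)+O(M^p/K).$$
Thus chain 0 has $O(M^p/K)$ members. For $j\ge1$, chain $j$ has $M^p+O(M^p/K)$ members, all but $O(M^p/K)$ of which equal $f_j(t_1,\dots,t_p)$. Also $N=dM^p+O(M^p/K)$, by (5). The output cost minus the input cost is therefore
$$M^p\Big(\sum_{j=1}^q\phi\big(f_j(t_1,\dots,t_p)\big)-d\sum_i\phi(t_i)+O(1/K)\Big).$$
By (3), this is positive for large $K$.

For fixed arities, every implied constant in Sections 4 and 5 is bounded by a polynomial in $d$ and $n$. The gap in (3) is at least 1, and $d\le n^{O(1)}$. So we may take $K\le n^{O(1)}$, which gives $pN\le n^{O(1)}$. □

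Živný, Cohen and Jeavons showed that the multimorphisms of $\Gamma_{\rm cut}$ are exactly the maps which preserve the number of ones and do not increase Hamming distance [9, Theorem 3.6]. We obtain a characterisation by multimorphisms at every arity, extending theirs at arity four.

**Corollary 5.3** *A function $\phi:\{0,1\}^m\to\mathbb Q$ belongs to $\langle\Gamma_{\rm cut}\rangle$ if and only if, for every $k$, each map $\{0,1\}^k\to\{0,1\}^k$ which preserves the number of ones and does not increase Hamming distance is a multimorphism of $\phi$.*

## 6 Arbitrary Finite Domains

**Theorem 6.1** *Let $\Gamma$ be a finite conservative language with finite rational costs over a finite set $D$, and let $\phi:D^m\to\mathbb Q$. Then*
$$\phi\in\langle\Gamma\rangle\iff\mathrm{Mul}(\Gamma)\subseteq\mathrm{Mul}(\phi).$$

Only the implication from right to left needs proof. We reduce it to Theorem 5.1 by studying interactions between pairs of values, a method used by Takhanov [8] and by Kolmogorov and Živný [7].

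Every unary function lies in $\langle\Gamma\rangle$. Using large unary penalties, we may restrict an auxiliary variable to any non-empty subset of $D$. In particular, we may fix arguments to constants. We call a function on a product of subsets of $D$ expressible if it is the restriction of a member of $\langle\Gamma\rangle$.

Distinct values $a,b$ are **twins** for a function if, in each argument position, replacing $a$ by $b$ changes the cost by an amount independent of the other arguments.

**Lemma 6.2** *It suffices to prove Theorem 6.1 when $|D|\ge2$ and no two values are twins for all members of $\Gamma$.*

**Proof:** Use induction on $|D|$, the case $|D|=1$ being trivial. Suppose that $\mathrm{Mul}(\Gamma)\subseteq\mathrm{Mul}(\phi)$, and that $a,b$ are twins throughout $\Gamma$.

The map on $D^3$ which sends $(a,b,a)$ to $(b,a,a)$ and fixes all other triples is then a multimorphism of $\Gamma$. Apply it to the tuples $(a,u),(b,v),(a,v)$, where $u,v\in D^{m-1}$. Only the first coordinate changes, so
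$$\phi(b,u)+\phi(a,v)\le\phi(a,u)+\phi(b,v).$$
Interchanging $u$ and $v$ gives equality. The same argument applies in every position, so $a,b$ are twins for $\phi$.

Let $\rho$ send $b$ to $a$ and fix all other values. Let primes denote restriction to $D\setminus\{b\}$. Every $\psi\in\Gamma\cup\{\phi\}$ equals $\psi'\circ\rho$ plus a sum of unary functions.

Given $F'\in\mathrm{Mul}(\Gamma')$, choose for each $x$ a permutation taking $\rho(x)$ to $F'(\rho(x))$, and apply that permutation to $x$. This extends $F'$ to a multimorphism of $\Gamma$. It follows that $F'\in\mathrm{Mul}(\phi')$, so $\phi'\in\langle\Gamma'\rangle$ by induction.

In a gadget for $\phi'$, replace each $\psi'$ by $\psi'\circ\rho\in\langle\Gamma\rangle$. The result expresses $\phi'\circ\rho$, and adding unary functions gives $\phi$. □

Assume from now on the conditions of Lemma 6.2. For ordered pairs of distinct values, write $(a,b)\approx(a',b')$ if some binary $g\in\langle\Gamma\rangle$ satisfies
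$$g(a,a')+g(b,b')<g(a,b')+g(b,a').$$
After adding unary functions and scaling, we may assume that the two costs on the left are 0 and the two on the right are 1.

This relation is symmetric. It is transitive, because we can add two such functions and minimise over a shared two-valued variable. Since $a,b$ are not twins, the effect of replacing $a$ by $b$ in some member of $\Gamma$ is altered by changing one other argument. Fixing the remaining arguments shows that $(a,b)$ is related to some pair. Hence $\approx$ is an equivalence relation. It is preserved by reversing both pairs.

Choose two distinct values and name them 0 and 1. A variable restricted to these values is a **bit**. Since $(0,1)\approx(0,1)$, the function $|y-y'|$ is expressible on bits, and therefore so is each member of $\Gamma_{\rm cut}$. Call a non-empty proper subset $A\subset D$ **readable** if the function $\big|[\![x\in A]\!]-y\big|$ on $D\times\{0,1\}$ is expressible.

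**Lemma 6.3** *Any two distinct values are separated by a readable set.*

**Proof:** Suppose that $g$ witnesses $(a,b)\approx(0,1)$, and put $u(x)=g(x,0)-g(x,1)$. Then $u(a)<u(b)$. Choose a rational $\tau$ between these numbers which is not a value of $u$, and let $A=\{x:u(x)>\tau\}$.

Adding unary functions to $g$ gives $(\tau-u(x))y$ on $D\times\{0,1\}$. Subtracting its minimum over $y$ gives a function which is zero when $y=[\![x\in A]\!]$ and positive otherwise. Give this function a large weight, add $|y-y'|$, and minimise over $y$. This shows that $A$ is readable. It contains $b$ but not $a$.

By the definition of a readable set, every pair in $(D\setminus A)\times A$ is equivalent to $(0,1)$. The choice of 0 and 1 was arbitrary, so every equivalence class contains a set of this form. Any two non-trivial bipartitions of $D$ separate a common pair of values. Hence each class is the class of $(0,1)$ or of $(1,0)$. For any distinct $a,b$, the argument above therefore applies to $(a,b)$ or to $(b,a)$. □

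**Proof of Theorem 6.1:** Let $\epsilon(x)$ list the bits $[\![x\in A]\!]$ over all readable sets $A$, and apply $\epsilon$ to tuples entry by entry. By Lemma 6.3, it is injective. If $\Phi$ is expressible on bits, then $\Phi\circ\epsilon\in\langle\Gamma\rangle$: we attach the bits using the functions $|[\![x\in A]\!]-y|$ with large weights.

**Case 1: $(0,1)\approx(1,0)$.**

The function $[\![y=y']\!]$ is expressible on bits, and with a large weight it supplies negated copies of bits. By Example 1.1, we can express the negative of any product of literals. Every Boolean cost function is a constant plus a non-negative combination of these. Hence $\langle\Gamma\rangle$ contains every cost function over $D$.

**Case 2: $(0,1)\not\approx(1,0)$.**

Every function expressible on bits is submodular. Otherwise, fixing all but two of its arguments suitably would witness $(0,1)\approx(1,0)$.

The readable sets form a chain. Indeed, if $a\in A\setminus A'$ and $b\in A'\setminus A$, then both $(a,b)$ and $(b,a)$ would be equivalent to $(0,1)$. List the readable sets in increasing order. By Lemma 6.3, $\epsilon$ is then a bijection from $D$ to the non-decreasing Boolean sequences of length $|D|-1$.

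For $\psi\in\Gamma\cup\{\phi\}$, define the Boolean cost function
$$\hat\psi(y)=\min_x\big(\psi(x)+L\,\|y-\epsilon(x)\|_1\big),$$
with $L$ so large that $\hat\psi\circ\epsilon=\psi$. Every member of $\hat\Gamma=\Gamma_{\rm cut}\cup\{\hat\psi:\psi\in\Gamma\}$ is expressible on bits, and so is submodular.

Suppose that $\phi\notin\langle\Gamma\rangle$. Then $\hat\phi\notin\langle\hat\Gamma\rangle$, so Theorem 5.1 gives $\hat F\in\mathrm{Mul}(\hat\Gamma)\setminus\mathrm{Mul}(\hat\phi)$. As $\hat F$ is monotone, the equations
$$\epsilon\big(F_j(x_1,\dots,x_k)\big)=\hat F_j\big(\epsilon(x_1),\dots,\epsilon(x_k)\big)$$
define a map $F:D^k\to D^k$. Since $\psi=\hat\psi\circ\epsilon$, we have $F\in\mathrm{Mul}(\Gamma)$.

The map $F$ rearranges its inputs, and some readable set contains 1 but not 0. So the restriction of $F$ to bits is $\hat F$. Now $\hat\phi$ is expressible on bits over $\Gamma\cup\{\phi\}$. If $F$ were a multimorphism of $\phi$, then $\hat F$ would be one of $\hat\phi$. Hence $F\notin\mathrm{Mul}(\phi)$. □

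## 7 Lower Bounds and Counterexamples

Multimorphisms of arity at most three suffice for the Boolean complexity classification [3, Theorem 7.1]. The operations in Lemma 3.1 have arity $2^m$, whatever the costs. No bound independent of the costs is possible in Theorem 6.1.

By [9], there are a submodular function $\theta:\{0,1\}^4\to\mathbb Z$ and a multimorphism $G$ of $\Gamma_{\rm cut}$ which is not a multimorphism of $\theta$. We may assume that $\theta(\mathbf 0)=0$. Put
$$\chi(x)=\sum_{1\le i<l\le4}|x_i-x_l|,\qquad\Gamma_n=\Gamma_{\rm cut}\cup\{n\theta+\chi\}.$$

**Theorem 7.1** *For every integer $n\ge2$, we have $\theta\notin\langle\Gamma_n\rangle$. The least arity of a member of $\mathrm{Mul}(\Gamma_n)\setminus\mathrm{Mul}(\theta)$ is at least $n/4$ and at most $n^{O(1)}$.*

**Proof:** For an input list $\mathbf a$ to $G$, let $v_\psi(\mathbf a)$ be the increase in its total $\psi$-cost under $G$. Let $g_\psi(\mathbf a)$ be the decrease under sorting. Then $v_\chi\le0$ and $g_\theta,g_\chi\ge0$.

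Suppose that $g_\theta(\mathbf a)=0$. A base of $\theta$ which is tight on the sorted list is then tight on every member of $\mathbf a$. The components of $G$ are non-constant monotone functions, so their outputs are also tight, by Lemma 2.6. Since $G$ preserves the sum of the list, $v_\theta(\mathbf a)=0$.

Consequently $v_\theta(\mathbf a)>0$ implies $g_\theta(\mathbf a)>0$. Such a list is not a chain, so it has two incomparable columns. Sorting strictly reduces their Hamming distance, and hence $g_\chi(\mathbf a)>0$.

Let $\lambda>0$ be the maximum of $v_\theta/g_\theta$ over the finitely many lists with $v_\theta>0$. Choose a positive $\lambda'<\lambda$ so close to $\lambda$ that $n\lambda g_\theta\le\lambda'(ng_\theta+g_\chi)$ on all these lists. Then $v_\psi\le\lambda'g_\psi$ for every $\psi\in\Gamma_n$ and every list. Equivalently,
$$\mathrm{Cost}_\psi(G\mathbf a)+\lambda'\,\mathrm{Cost}_\psi(\mathrm{sort}\,\mathbf a)\le(1+\lambda')\,\mathrm{Cost}_\psi(\mathbf a).$$
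This inequality passes to $\langle\Gamma_n\rangle$: extend the input tuples optimally to the auxiliary variables, and apply both maps. It fails for $\theta$, so $\theta\notin\langle\Gamma_n\rangle$. Theorem 5.1 now gives the upper bound.

For the lower bound, suppose that $F\in\mathrm{Mul}(\Gamma_n)$ has arity $k$ and increases the $\theta$-cost of some list. The increase is at least 1, so the $\chi$-cost must decrease by at least $n$. Since $0\le\chi\le4$, we obtain $4k\ge n$. □

**Corollary 7.2** *The conclusion of Theorem 6.1 fails for an infinite conservative Boolean language whose functions have arity at most four.*

**Proof:** Let $\Gamma=\bigcup_{n\ge2}\Gamma_n$. By Theorem 7.1, every multimorphism of $\Gamma$ is one of $\theta$. The sets $\langle\Gamma_n\rangle$ increase with $n$, since $\chi\in\langle\Gamma_{\rm cut}\rangle$. A gadget uses finitely many functions, so $\theta\notin\langle\Gamma\rangle$. □

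An elementary example shows that conservativity cannot be omitted. The following language lacks only the unary function $1-x$.

**Proposition 7.3** *Let $\Gamma=\{x,\psi\}$ over $\{0,1\}$, where $\psi(x,y)=x(1-y)+2y(1-x)$. The function $\phi(x,y)=x(1-y)$ has every multimorphism of $\Gamma$, but $\phi\notin\langle\Gamma\rangle$.*

**Proof:** Regard a $k$-ary multimorphism $F$ of $\Gamma$ as a map on subsets of $[k]$. If $S$ is obtained from $T$ by adding one element, then the columns $S,T$ have total $\psi$-cost 1. Hence $F(S)\supseteq F(T)$ and $|F(S)\setminus F(T)|\le1$. For arbitrary $S,T$, it follows that
$$|F(S)\setminus F(T)|\le|F(S\cup T)\setminus F(T)|\le|S\setminus T|.$$
Thus $F\in\mathrm{Mul}(\phi)$.

Suppose that a gadget over $\Gamma$ expresses $\phi$. All its constraints are non-negative and vanish on the all-zero assignment, so its additive constant is $\phi(0,0)=0$. Since $\phi(0,1)=0$, no path of $\psi$-constraints with positive weights joins $x$ to $y$. The gadget therefore expresses a sum of unary functions, which $\phi$ is not. □

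## 8 Conclusions and Future Work

For finite conservative languages with finite rational costs, the multimorphisms introduced in [3] determine expressive power up to scaling and translation. The weights in a fractional polymorphism can be exchanged for additional inputs. For Boolean submodular languages containing $\Gamma_{\rm cut}$, with bounded arities and integer costs, the number of inputs needed is at most polynomial in the largest cost. It is sometimes at least linear. We have not determined the correct exponent.

Our proofs do not cover conservative languages with infinite costs, where the reduction to bits in Section 6 is unavailable. In addition, the function in Corollary 7.2 is a limit of expressible functions. We do not know whether the multimorphisms of every infinite conservative language determine the topological closure of its expressive power. The constants in Lemma 5.2 depend on the language, so a uniform version of that lemma would be a natural first step.

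## References

[1] D.A. Cohen, M.C. Cooper, P. Creed, P.G. Jeavons, and S. Živný. An algebraic theory of complexity for discrete optimization. *SIAM Journal on Computing*, 42(5):1915–1939, 2013.

[2] D.A. Cohen, M.C. Cooper, and P.G. Jeavons. An algebraic characterisation of complexity for valued constraints. In *Proceedings of CP 2006*, volume 4204 of *Lecture Notes in Computer Science*, pages 107–121, 2006.

[3] D.A. Cohen, M.C. Cooper, P.G. Jeavons, and A.A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11):983–1016, 2006.

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[5] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[6] A. Huber, A. Krokhin, and R. Powell. Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing*, 43(3):1064–1084, 2014.

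[7] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), Article 10, 2013.

[8] R. Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In *Proceedings of STACS 2010*, pages 657–668, 2010.

[9] S. Živný, D.A. Cohen, and P.G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15):3347–3358, 2009. Theorem numbers refer to arXiv:0811.1885.
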